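\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\sS}{\mathsf S}
\newcommand{\sK}{\mathsf K}
\newcommand{\sD}{\mathsf D}
\newcommand{\sR}{\mathsf R}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
\newcommand{\Law}{\operatorname{Law}}

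\begin{document}
\title{Wasserstein Policy Gradient Needs Only Half a Derivative:\\ Sharp Convergence Bounds with an Inexact Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wasserstein policy gradient (WPG) moves actions along the gradient of a critic, whereas critics are usually fitted to values. We determine how accurate the critic must be in entropy-regularized discounted Markov decision processes. Suppose that the critic is refreshed with period $h$ and that its error has modulus of continuity $\omega$ in the action. We prove global geometric convergence up to a value gap of order
\[
\sum_j\omega(2^{-j})^2+\Bigl(\sum_j2^j\omega(2^{-j})^2\Bigr)^2,
\]
whenever this quantity is small, where the sums run over the scales between $\sqrt h$ and $1$. We prove a matching lower bound for every model and every modulus, with constants independent of the action dimension. Consequently, a value error $\varepsilon\to0$ is harmless, whatever the gradient error, exactly when $h\gg\varepsilon^4$. With arbitrarily frequent refreshes, a gradient error $G$ is harmless exactly when $\varepsilon G\to0$, and errors small in $C^\theta$ are harmless exactly when $\theta>1/2$. The upper bound extends to the explicit discrete-time update.
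\end{abstract}

\section{Introduction}\label{sec:intro}

Policy gradient methods in reinforcement learning (RL) are run with a learned critic in place of the true Q-function. For natural policy gradient and policy mirror descent, it is enough to control the error of the critic in the sup norm~\cite{cen,lan}. Transport-based methods~\cite{zhang,pfau,wppg} instead use the derivative of the critic in the action, and accurate values do not guarantee accurate derivatives. This mismatch has motivated critics trained specifically to estimate action gradients~\cite{doro}.

In this paper, we study the mismatch for Wasserstein policy gradient (WPG) in entropy-regularized discounted Markov decision processes (MDPs) with actions in $\R^d$. We choose units in which the temperature is one. Let $Q^\pi$ be the soft Q-function of a policy $\pi$. At round $k$, the actor receives a critic $\widehat Q_k=Q^{\pi_k}+\zeta_k$ with error $\zeta_k$. It then follows the WPG flow of this critic for a time $h$, the \emph{refresh period}:
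\begin{equation}\label{eq:flow}\tag{\texttt{IWPGF}}
\dd A^s_t=\nabla_a\widehat Q_k(s,A^s_t)\,\dd t+\sqrt2\,\dd B_t\quad(kh\le t<(k+1)h),\qquad\pi_k(\cdot\mid s)=\Law(A^s_{kh}).
\end{equation}
We also consider the explicit update with step size $\eta$ and independent standard Gaussian vectors $Z_k$,
\begin{equation}\label{eq:euler}\tag{\texttt{IWPG}}
A^s_{k+1}=A^s_k+\eta\nabla_a\widehat Q_k(s,A^s_k)+\sqrt{2\eta}\,Z_k,\qquad\pi_k(\cdot\mid s)=\Law(A^s_k).
\end{equation}

For an exact critic, Zhu, Gao and Li~\cite{zgl} prove global convergence of WPG in continuous and discrete time; see also \v{S}i\v{s}ka and Zhang~\cite{siska} for the flow on finite state spaces. For the related proximal update, Zhu et al.~\cite[Theorem~2]{wppg} allow an inexact critic, and their error term contains both its value bias and its action-gradient error. Bounds for inexact Langevin algorithms are likewise stated in terms of the gradient error~\cite{dalalyan,yang}. These error terms do not vanish unless the gradient of the critic becomes accurate, which leads to the following question:
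\begin{quote}
\itshape Does WPG need a critic with an accurate gradient, and if not, what accuracy does it need?
\end{quote}

The difficulty is that the error changes from round to round. A fixed error of size $\varepsilon$ only tilts the invariant law of the action process by a factor $e^{O(\varepsilon)}$, however large its gradient is. Value accuracy is therefore natural for an actor that samples from the Gibbs policy of each critic, as in~\cite{huang}. WPG does not wait for this equilibrium. Heuristically, a moving error $\varepsilon\cos(\xi a-\xi^2t)$ creates a ripple of size $\varepsilon$ in the action density. The ripple lags behind the error, so the oscillating force of size $\varepsilon\xi$ acquires a mean of order $\varepsilon^2\xi$, which is large at high frequency. This is the Brownian ratchet, or stochastic Stokes drift, of statistical physics~\cite{jansons,reimann}. An upper bound must control such effects at all frequencies simultaneously. It must also control their return through policy evaluation, since the entropy of the rippled policy enters the next Q-function.

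The closest mathematical precedent is the theory of stochastic differential equations with distributional drift. Time-dependent drifts of regularity above $-1/2$ can be treated by classical products of distributions~\cite{fir,dd,cc}. Below this regularity additional data are needed, and Kremp and Perkowski~\cite{kp} show that canonical weak solutions can be nonunique. The exponent $1/2$ in our results has the same origin. Those works address well-posedness on a finite time interval. We determine the order of the long-time error, for every modulus and every refresh period, in a system coupled through the Bellman equation.

\paragraph{Contributions.}
To our knowledge, the following is the first characterization of the critic accuracy that WPG requires.
\begin{itemize}[itemsep=0.4em]
\item \emph{Global convergence without gradient accuracy.} If the critic errors have modulus of continuity $\omega$, the value gap of~\eqref{eq:flow} decays geometrically down to a multiple of the quantity $\Lambda_h(\omega)$ in~\eqref{eq:Lambda}, provided this quantity is small (Theorem~\ref{thm:upper}). No bound on a derivative of the error enters.
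\item \emph{A matching lower bound in every MDP.} For every model, modulus and refresh period, some error sequence attains this order (Theorem~\ref{thm:lower}). For a value error $\varepsilon$ alone, the worst-case gap is of order $\varepsilon^2\log(2/h)+\varepsilon^4/h$. With a gradient error $G$ and frequent refreshes, it is of order $\varepsilon^2\log(2G/\varepsilon)+\varepsilon^2G^2$. Robustness uniformly in $h$ holds if and only if $\int_0^1\omega(\ell)^2\ell^{-2}\dd\ell<\infty$ (Corollary~\ref{cor:cases}).
\item \emph{Discrete time.} The upper bound holds for~\eqref{eq:euler}, up to a discretization error that involves no second derivative of the critic or of the model (Theorem~\ref{thm:euler}).
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:model} states the model and the error class. Section~\ref{sec:mechanism} reduces convergence to a one-step operator estimate. Sections~\ref{sec:ct} and~\ref{sec:dt} prove this estimate for the two dynamics, and Section~\ref{sec:lower} proves the lower bound. Appendix~\ref{app} contains the proofs of two auxiliary lemmas.

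\section{Model Setup and Inexact Critics}\label{sec:model}

We use the model of~\cite{zgl}. Section~\ref{sec:mdp} fixes notation, Section~\ref{sec:standing} states the assumptions, and Section~\ref{sec:facts} lists the results of~\cite{zgl} on which we rely.

\subsection{MDP Setup}\label{sec:mdp}

The state space $\cS$ is standard Borel with a $\sigma$-finite measure $\mathfrak m$, and the transition kernel has a density $p(s'\mid s,a)$ with respect to $\mathfrak m$. Statements about states hold $\mathfrak m$-almost everywhere. For a discount factor $\gamma\in(0,1)$, the value of a policy is
\[
V^\pi(s):=\E_{s,\pi}\sum_{n\ge0}\gamma^n\Bigl(r(s_n,a_n)-\frac\beta2|a_n|^2-\tau\log\pi(a_n\mid s_n)\Bigr).
\]
Measuring rewards in units of $\tau$, actions in units of $\sqrt{\tau/\beta}$ and time in units of $1/\beta$ reduces the model and the dynamics to $\beta=\tau=1$, which we assume from now on. Let $\rho:=\mathcal N(0,I_d)$ and $\pi_s:=\pi(\cdot\mid s)$. A jointly measurable policy is \emph{admissible} if $\esssup_s\KL(\pi_s\,\|\,\rho)<\infty$.

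Write $(PV)(s,a):=\int V(s')p(s'\mid s,a)\,\mathfrak m(\dd s')$ and $(P^\pi V)(s):=\int(PV)(s,\cdot)\,\dd\pi_s$. The soft Q-function $Q^\pi$, its bounded part $q^\pi$ and the Gibbs policy $p^\pi$ are given by
\[
q^\pi:=r+\gamma PV^\pi,\qquad Q^\pi:=q^\pi-\tfrac12|a|^2,\qquad p^\pi_s\propto e^{q^\pi(s,\cdot)}\rho.
\]
The optimal policy $\pi^\star$ is its own Gibbs policy, and has value $V^\star$ and soft Q-function $Q^\star$. The value gap is $W^\pi:=V^\star-V^\pi$. We set $E^\pi:=\|W^\pi\|_\infty$ and $E_k:=E^{\pi_k}$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\rho)$, and $\osc$ denotes the supremum minus the infimum.

\subsection{Standing Assumptions}\label{sec:standing}

\begin{assumption}[Model]\label{ass:model}
The reward is bounded, with oscillation $\Delta_r$. The functions $r$ and $p$ are jointly measurable and $C^1$ in the action, with $|\nabla_ar|\le G_r$ and $\|\nabla_ap(\cdot\mid s,a)\|_{L^1(\mathfrak m)}\le G_p$. In the same norms, both gradients are Lipschitz in $a$, uniformly in $s$.
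\end{assumption}

\begin{assumption}[Initialization]\label{ass:init}
$M_0:=\esssup_s\|\dd\pi_0(\cdot\mid s)/\dd\rho\|<\infty$.
\end{assumption}

Assumption~\ref{ass:model} is taken from~\cite{zgl}. Assumption~\ref{ass:init} is stronger than the finite relative entropy assumed there, and holds with $M_0=1$ for $\pi_0=\rho$. Throughout, $c$ and $C$ are positive constants that depend only on $\gamma,\Delta_r,G_r,G_p,M_0$, and $\asymp$ denotes equality up to such constants. They do not otherwise depend on $d$ or $\cS$, and they never depend on $h$, $\eta$ or the critics.

\begin{definition}[Critic accuracy]\label{def:accuracy}
A \emph{modulus} is a nondecreasing function $\omega:(0,1]\to[0,\infty)$ such that $\omega(\ell)/\ell$ is nonincreasing. A sequence of jointly measurable errors $\zeta_k$ is \emph{$\omega$-accurate} if each $\zeta_k(s,\cdot)$ has a bounded Lipschitz gradient and
\[
|\zeta_k(s,a)-\zeta_k(s,\bar a)|\le\omega\bigl(\min\{|a-\bar a|,1\}\bigr)\qquad\text{for all }k,\ s\text{ and }a\ne\bar a.
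\]
\end{definition}

The condition on the gradient only ensures that the dynamics are classically defined, and its constants are arbitrary. The constant modulus $\omega\equiv\varepsilon$ is allowed. It describes a critic whose error at each state has oscillation at most $\varepsilon$.

For $h\in(0,1]$, let $J\ge0$ be the integer with $1\le4^Jh<4$. For a nonnegative sequence $\sigma$, and for a modulus $\omega$ with $\omega_j:=\omega(2^{-j})$, define
\begin{equation}\label{eq:Lambda}
\Lambda(\sigma):=\sum_{j=0}^J\sigma_j^2+\Bigl(\sum_{j=0}^J2^j\sigma_j^2\Bigr)^2,\qquad\Lambda_h(\omega):=\Lambda\bigl((\omega_j)_{j\le J}\bigr).
\end{equation}
Note that $\omega_j$ is nonincreasing and $2^j\omega_j$ is nondecreasing in $j$.

\subsection{Bellman Estimates}\label{sec:facts}

A density $p$ satisfies $\mathrm{LSI}(\alpha)$ if $\mathcal I(\mu\,\|\,p):=\int|\nabla\log(\mu/p)|^2\dd\mu\ge2\alpha\KL(\mu\,\|\,p)$ for all probability densities $\mu$. For admissible policies, the following facts are contained in~\cite[Lemmas~1, 2, 5 and~6]{zgl} and their proofs.
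\begin{enumerate}
\item[(B1)] $W^\pi\ge0$ and $(I-\gamma P^\pi)W^\pi=\KL(\pi\,\|\,\pi^\star)$, so $\KL(\pi_s\,\|\,\pi^\star_s)\le E^\pi$. Moreover, $(1-\gamma)E^\pi\le\Delta_r+\esssup_s\KL(\pi_s\,\|\,\rho)$.
\item[(B2)] Let $\Omega^\pi:=\Delta_r/(1-\gamma)+E^\pi$. Then $\osc q^\pi\le\Omega^\pi$, $|\nabla_aq^\pi|\le G_r+G_p\Omega^\pi$ and $|\nabla_a(q^\pi-q^{\pi'})|\le G_p\|V^\pi-V^{\pi'}\|_\infty$. A density proportional to $e^g\rho$ satisfies $\mathrm{LSI}(e^{-\osc g})$.
\item[(B3)] If $\KL(\pi^+\,\|\,p^\pi)\le(1-\theta)\KL(\pi\,\|\,p^\pi)+\delta$ at a.e.\ state, with $\theta\in[0,1]$ and $\delta\ge0$, then $E^{\pi^+}\le[1-(1-\gamma)\theta]E^\pi+\delta/(1-\gamma)$.
\end{enumerate}
In particular, $c\rho\le\pi^\star_s\le C\rho$. Since $\KL(\pi_0(\cdot\mid s)\,\|\,\rho)\le2\log M_0$, we also have $E_0\le C$. We fix
\begin{equation}\label{eq:constants}
\bar E:=E_0+1,\quad\Omega:=\frac{\Delta_r}{1-\gamma}+\bar E,\quad\Gamma:=\max\{\Omega,G_r+G_p\Omega\},\quad\alpha:=e^{-\Omega},\quad\lambda:=\frac{(1-\gamma)\alpha}8.
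\end{equation}
Call a function $q$ on $\R^d$ \emph{regular} if $\osc q\le\Gamma$ and $|\nabla q|\le\Gamma$. If $E^\pi\le\bar E$, then $q^\pi(s,\cdot)$ is regular and $p^\pi_s$ satisfies $\mathrm{LSI}(\alpha)$.

\section{Multiscale Stability of WPG}\label{sec:mechanism}

This section shows that WPG tolerates every perturbation that is small in a scale-by-scale sense. Section~\ref{sec:operators} defines the scales, Section~\ref{sec:accumulate} treats a single state over a bounded time interval, and Section~\ref{sec:closing} adds the Bellman coupling.

\subsection{Langevin Operators and Hermite Scales}\label{sec:operators}

For a bounded Lipschitz function $g$, let $L_g:=\Delta-a\cdot\nabla+\nabla g\cdot\nabla$. This operator is self-adjoint on $L^2(e^g\rho)$, its form domain is $H^1(\rho)$, and its domain does not depend on $g$. The associated diffusion acts on densities with respect to $\rho$ by
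\[
\sK^g_tu:=e^ge^{tL_g}(e^{-g}u),
\]
which is the adjoint of $e^{tL_g}$ in $L^2(\rho)$. Adding a constant to $g$ changes neither operator. We write $\sS_t:=e^{tL_0}$ for the Ornstein--Uhlenbeck semigroup and $\sS:=\sS_h$. If $\phi=\sum_m\phi_m$ is the decomposition by Hermite degree, then $L_0\phi_m=-m\phi_m$ and $\|\nabla\phi\|^2=\sum_mm\|\phi_m\|^2$.

For $0\le n<J$, let $\cV_n$ be the space of polynomials of degree at most $4^n$. Set $\cV_J:=L^2(\rho)$ and $\cV_{-1}:=\{0\}$. Let $\sD_n$ be the orthogonal projection onto $\cV_n\ominus\cV_{n-1}$, and let $\sD_{\le n}$ be the one onto $\cV_n$. Define
\begin{equation}\label{eq:plus}
\|\phi\|_+^2:=\|\phi\|^2+\frac{\langle(I-\sS)\phi,\phi\rangle}h\asymp\sum_m\bigl(1+\min\{m,h^{-1}\}\bigr)\|\phi_m\|^2\asymp\sum_{n=0}^J4^n\|\sD_n\phi\|^2,
\end{equation}
and let $\|\cdot\|_-$ be the dual norm. The next lemma collects standard estimates.

\begin{lemma}[Langevin estimates]\label{lem:langevin}
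Let $g$ and $g'$ be bounded and Lipschitz, and let $0<t\le h$.
\begin{enumerate}[label=(\roman*)]
\item If $\osc g\le\Gamma+1$, then for $f\in L^2(\rho)$ and $\psi\in H^1(\rho)$,
\[
\|e^{tL_g}f-\psi\|+\Bigl(\int_0^h\|\nabla e^{t'L_g}f\|^2\dd t'\Bigr)^{1/2}\le C\bigl(\|f-\psi\|+\sqrt h\,\|\nabla\psi\|\bigr).
\]
Moreover, $\|\nabla e^{tL_g}\psi\|\le C\|\nabla\psi\|$ and $\|L_ge^{tL_g}f\|\le C\|f\|/t$.
\item If $q$ is regular, then $\|(\sK^q_h-\sS)u\|_-\le Ch\|u\|$. If also $u\rho$ is a probability measure, then
\[
\log\|\sK^q_tu\|^2-2\Gamma^2\le e^{-t/2}\bigl(\log\|u\|^2-2\Gamma^2\bigr).
\]
\item Let $p\propto e^g\rho$ satisfy $\mathrm{LSI}(\alpha')$, and let $|\nabla(g'-g)|\le b$. If $u\rho$ is a probability measure with $u\in L^2(\rho)$, then $\KL\bigl((\sK^{g'}_tu)\rho\,\|\,p\bigr)\le e^{-\alpha't}\KL(u\rho\,\|\,p)+tb^2/2$.
\end{enumerate}
\end{lemma}

\subsection{Accumulation of One-Step Errors}\label{sec:accumulate}

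We call a bounded operator $\sR$ on $L^2(\rho)$ \emph{$\sigma$-small} if
\begin{equation}\label{eq:small}
|\langle\sR u,\phi\rangle|\le h\,2^n\sigma_n\,\|u\|\,\|\phi\|_+\qquad\text{for all }0\le n\le J\text{ and }u,\phi\in\cV_n.
\end{equation}
Thus, at resolution $2^{-n}$, the operator acts like a drift error of size $2^n\sigma_n$ applied for time $h$. This drift error may be large at fine scales.

\begin{lemma}[Accumulated error]\label{lem:accumulate}
Let $Nh\le2$. For $k<N$, let $q_k$ be regular, let $\sR_k$ be $\sigma$-small, and let
\[
u_{k+1}=(\sK^{q_k}_h+\sR_k)u_k,\qquad\tilde u_{k+1}=\sK^{q_k}_h\tilde u_k,\qquad\tilde u_0=u_0\in L^2(\rho).
\]
If $\Lambda(\sigma)\le c$, then $\max_{k\le N}\|u_k-\tilde u_k\|^2\le C\Lambda(\sigma)\|u_0\|^2$.
\end{lemma}

\begin{proof}
Write $\Lambda:=\Lambda(\sigma)$ and $M:=\max_{k\le N}\|u_k\|$. We start with the energy inequality
\begin{equation}\label{eq:energy}
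\|\sS v+hf\|^2\le(1+h)\|v\|^2-\frac h2\|v\|_+^2+4h\|f\|_-^2.
\end{equation}
To prove it, expand the square. The first term satisfies $\|\sS v\|^2\le\langle\sS v,v\rangle=(1+h)\|v\|^2-h\|v\|_+^2$, and the cross term is at most $\frac h2\|v\|_+^2+2h\|f\|_-^2$. Since $\|\cdot\|_+^2\le2h^{-1}\|\cdot\|^2$, the last term is at most $2h\|f\|_-^2$. Together with Lemma~\ref{lem:langevin}(ii) and Gr\"onwall's inequality, \eqref{eq:energy} gives
\begin{equation}\label{eq:ref-energy}
\max_{k\le N}\|\tilde u_k\|^2+h\sum_{k<N}\|\tilde u_k\|_+^2\le C\|u_0\|^2.
\end{equation}

As in Bony's paraproduct decomposition~\cite{bony}, we separate transfers toward fine and toward coarse scales:
\[
\sR_k=\sR_k^\uparrow+\sR_k^\downarrow,\qquad\sR_k^\uparrow:=\sum_{n=1}^J\sD_n\sR_k\sD_{\le n-1},\qquad\sR_k^\downarrow:=\sum_{n=0}^J\sD_{\le n}\sR_k\sD_n.
\]
Define $y_0:=0$ and $y_{k+1}:=\sS y_k+\sR_k^\uparrow u_k$. Then $\sD_0y_k=0$. For $n\ge1$, \eqref{eq:plus} and~\eqref{eq:small} give $\|\sD_n\sR^\uparrow_ku_k\|\le Ch4^n\sigma_nM$, while the operator $\sS\sD_n$ has norm at most $e^{-4^{n-1}h}\le1-4^nh/8$. Summing a geometric series yields
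\begin{equation}\label{eq:ripple}
\|\sD_ny_k\|\le C\sigma_nM,\qquad\|y_k\|^2\le C\Lambda M^2.
\end{equation}
The remainder $v_k:=u_k-\tilde u_k-y_k$ satisfies $v_0=0$ and $v_{k+1}=\sS v_k+hf_k$, where
\[
hf_k=(\sK^{q_k}_h-\sS)(v_k+y_k)+\sR_k^\downarrow u_k.
\]
Apply~\eqref{eq:small} to each term of $\sR_k^\downarrow$ and write $u_k=\tilde u_k+v_k+y_k$. The Cauchy--Schwarz inequality, \eqref{eq:plus} and~\eqref{eq:ripple} give
\[
\frac1h\|\sR^\downarrow_ku_k\|_-\le\sum_n2^n\sigma_n\|\sD_nu_k\|\le C\Bigl(\sum_n\sigma_n^2\Bigr)^{1/2}\bigl(\|\tilde u_k\|_++\|v_k\|_+\bigr)+CM\sum_n2^n\sigma_n^2.
\]
With Lemma~\ref{lem:langevin}(ii), this shows that $\|f_k\|_-^2\le C\|v_k\|^2+C\Lambda(M^2+\|\tilde u_k\|_+^2+\|v_k\|_+^2)$. For small $\Lambda$, the negative term in~\eqref{eq:energy} absorbs the term containing $\|v_k\|_+^2$. Gr\"onwall's inequality and~\eqref{eq:ref-energy} then give $\|v_k\|^2\le C\Lambda M^2$, and hence $\|u_k-\tilde u_k\|^2\le C\Lambda M^2$. Finally, $M\le C\|u_0\|+C\sqrt\Lambda M$ implies $M\le C\|u_0\|$ for small $\Lambda$.
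\end{proof}

\subsection{From Density Errors to Value Gaps}\label{sec:closing}

A Lipschitz estimate for policy evaluation would turn Lemma~\ref{lem:accumulate} into a value error of order $\sqrt\Lambda$. The next lemma retains the order $\Lambda$ at the price of a small relative error.

\begin{lemma}[Second-order stability of policy evaluation]\label{lem:value}
For every $\kappa\in(0,1)$ there are constants $c_\kappa,C_\kappa>0$ with the following property. If $\pi=u\rho$ and $\tilde\pi=\tilde u\rho$ are admissible and $z:=\esssup_s\|u_s-\tilde u_s\|\le c_\kappa$, then $\|V^\pi-V^{\tilde\pi}\|_\infty\le\kappa E^{\tilde\pi}+C_\kappa z^2$.
\end{lemma}

\begin{proposition}[Convergence under small perturbations]\label{prop:main}
Let Assumptions~\ref{ass:base} and~\ref{ass:init} hold, and let $\Lambda(\sigma)\le c$. Suppose that, whenever $\pi_k=u_k\rho$ satisfies $\esssup_s\|u_{k,s}\|<\infty$ and $E_k\le\bar E$, the next policy has density
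\[
u_{k+1,s}=\bigl(\sK_h^{q^{\pi_k}(s,\cdot)}+\sR_{k,s}\bigr)u_{k,s}
\]
with $\sigma$-small operators $\sR_{k,s}$. Then every $\pi_k$ is admissible, and $E_k\le2e^{-\lambda kh}E_0+C\Lambda(\sigma)$.
\end{proposition}

\begin{proof}
Write $\Lambda:=\Lambda(\sigma)$. We first choose a small $\kappa$ and then take $c$ small in terms of $\kappa$. Divide the iterations into blocks of length $N:=\lceil1/h\rceil$, so that $1\le Nh\le2$. With $Y:=\max\{2\log M_0,2\Gamma^2+1\}$, we show that each block starts from a policy $\pi=u\rho$ with
\begin{equation}\label{eq:invariant}
E^\pi\le\bar E-\tfrac12,\qquad\log\|u_s\|^2\le Y.
\end{equation}
This holds for the first block. Fix a block for which it holds, number its iterates from $0$ to $N$, and let $E_{\mathrm{in}}$ be its initial gap.

Let $\tilde\pi_i=\tilde u_i\rho$ start from the same policy and evolve by $\tilde u_{i+1,s}=\sK_h^{q^{\pi_i}(s,\cdot)}\tilde u_{i,s}$. This comparison sequence uses the true Q-function of $\pi_i$. Put $\tilde E_i:=E^{\tilde\pi_i}$ and $d_i:=\|V^{\pi_i}-V^{\tilde\pi_i}\|_\infty$. Suppose inductively that $E^{\pi_i},\tilde E_i\le\bar E$ for all $i<n$, where $n\le N$. Lemmas~\ref{lem:accumulate} and~\ref{lem:value} give
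\begin{equation}\label{eq:close}
\|u_{i,s}-\tilde u_{i,s}\|^2\le C\Lambda,\qquad d_i\le\kappa\tilde E_i+CC_\kappa\Lambda,\qquad i\le n.
\end{equation}
Here both policies are admissible because their densities are uniformly bounded in $L^2(\rho)$.

For $i<n$, the drift that moves $\tilde\pi_i$ differs from $\nabla_aQ^{\tilde\pi_i}$ by at most $G_pd_i$, by~(B2). Apply Lemma~\ref{lem:langevin}(iii) with the Gibbs policy of $\tilde\pi_i$, and then~(B3) with $\theta=1-e^{-\alpha h}\ge\alpha h/2$. This gives
\[
\tilde E_{i+1}\le(1-4\lambda h)\tilde E_i+\frac{hG_p^2d_i^2}{2(1-\gamma)}\le(1-2\lambda h)\tilde E_i+h\Lambda.
\]
The second inequality uses $d_i^2\le2\kappa^2\bar E\tilde E_i+2(CC_\kappa\Lambda)^2$ and holds for small $\kappa$ and $c$. Iterating and using~\eqref{eq:close} once more, we obtain
\begin{equation}\label{eq:block}
\tilde E_n\le e^{-2\lambda nh}E_{\mathrm{in}}+2\Lambda,\qquad E^{\pi_n}\le(1+\kappa)e^{-2\lambda nh}E_{\mathrm{in}}+C\Lambda.
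\end{equation}
If $\kappa\bar E\le\frac14$ and $c$ is small, both bounds are at most $\bar E$. The induction therefore reaches $n=N$.

Take also $\kappa\le\lambda$. Since $Nh\ge1$, \eqref{eq:block} gives $E^{\pi_N}\le e^{-\lambda Nh}E_{\mathrm{in}}+C\Lambda$, which restores the first condition in~\eqref{eq:invariant} for small $c$. By Lemma~\ref{lem:langevin}(ii), $\log\|\tilde u_{N,s}\|^2\le Y-(1-e^{-1/2})$, so~\eqref{eq:close} restores the second. Iterating over the blocks, and applying~\eqref{eq:block} within the last one, proves the claim.
\end{proof}

\section{Global Convergence of the Flow with an Inexact Critic}\label{sec:ct}

Section~\ref{sec:ct-main} states the upper and lower bounds for~\eqref{eq:flow} and their consequences. Section~\ref{sec:ct-proof} proves the upper bound.

\subsection{Main Results for the Flow}\label{sec:ct-main}

\begin{theorem}[Convergence with an inexact critic]\label{thm:upper}
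Let Assumptions~\ref{ass:model} and~\ref{ass:init} hold, let $h\in(0,1]$, and let $\omega$ be a modulus with $\Lambda_h(\omega)\le c$. For every $\omega$-accurate error sequence, the policies of~\eqref{eq:flow} satisfy
\[
E_k\le2e^{-\lambda kh}E_0+C\Lambda_h(\omega),\qquad k\ge0,
\]
with $\lambda$ as in~\eqref{eq:constants}.
\end{theorem}

By~(B1), the same bound holds for $\KL(\pi_k(\cdot\mid s)\,\|\,\pi^\star_s)$. Since it holds for every sequence, the errors may depend on the earlier policies. Define the worst-case limiting gap
\[
\cE_h(\omega):=\sup\Bigl\{\limsup_{k\to\infty}E_k:\ (\zeta_k)\text{ is }\omega\text{-accurate}\Bigr\}.
\]
It is well defined without any smallness condition, because $\sK^g_h$ has norm at most $e^{\osc g/2}$ on $L^2(\rho)$, so that all iterates are admissible.

\begin{theorem}[Matching lower bound]\label{thm:lower}
For every model and initial policy satisfying Assumptions~\ref{ass:model} and~\ref{ass:init}, every $h\in(0,1]$ and every modulus $\omega$,
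\[
\cE_h(\omega)\ge c\min\{1,\Lambda_h(\omega)\}.
\]
It suffices to use errors that are independent of the state, periodic in $k$, and trigonometric polynomials in one action coordinate.
\end{theorem}

Together, the theorems give $\min\{1,\cE_h(\omega)\}\asymp\min\{1,\Lambda_h(\omega)\}$. We write $x\approx y$ for $\min\{1,x\}\asymp\min\{1,y\}$.

\begin{corollary}[Required critic accuracy]\label{cor:cases}
Let Assumptions~\ref{ass:model} and~\ref{ass:init} hold, and let $\varepsilon,h\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item If the errors are constrained only by $\osc_a\zeta_k\le\varepsilon$, then $\cE_h\approx\varepsilon^2\log(2/h)+\varepsilon^4/h$.
\item If also $|\nabla_a\zeta_k|\le G$ with $G\ge\varepsilon$, then $\sup_h\cE_h\approx\varepsilon^2\log(2G/\varepsilon)+\varepsilon^2G^2$. This order is attained for every $h\le\varepsilon^2/G^2$.
\item If $\omega(\ell)=\varepsilon\ell^\theta$, then, with constants that also depend on $\theta$,
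\[
\cE_h(\omega)\approx\begin{cases}\varepsilon^2,&\frac12<\theta\le1,\\ \varepsilon^2+\varepsilon^4\log^2(2/h),&\theta=\frac12,\\ \varepsilon^2+\varepsilon^4h^{2\theta-1},&0<\theta<\frac12.\end{cases}
\]
\item For every modulus $\omega$, $\lim_{\varepsilon\to0}\sup_h\cE_h(\varepsilon\omega)=0$ if and only if $\int_0^1\omega(\ell)^2\ell^{-2}\,\dd\ell<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
For parts (i)--(iii), evaluate~\eqref{eq:Lambda} for the moduli $\varepsilon$, $\min\{\varepsilon,G\ell\}$ and $\varepsilon\ell^\theta$, using $2^J\asymp h^{-1/2}$. For part~(iv), the integral is comparable to $\sum_{j\ge0}2^j\omega_j^2$. If this series converges, then $\sup_h\Lambda_h(\varepsilon\omega)=O(\varepsilon^2)$. Otherwise, $\sup_h\Lambda_h(\varepsilon\omega)=\infty$ for every $\varepsilon>0$.
\end{proof}

\begin{remark}[Comparison with gradient-error bounds]
Treating $\nabla_a\zeta_k$ as an arbitrary drift error in Lemma~\ref{lem:langevin}(iii) leads to an error term of order $G^2$. By part~(ii), critics whose gradient error stays of order one actually give a gap of order at most $\varepsilon^2\log(2/\varepsilon)$. The gradient error may even diverge, provided that $G=o(1/\varepsilon)$. By part~(i), it may be left uncontrolled if each critic is held for a time $h\gg\varepsilon^4$, which can be far shorter than the mixing time of the action process.
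\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:ct-proof}

\paragraph{Proof strategy.} We show that the effect of the critic error over one period is $\sigma$-small. At resolution $2^{-n}$, we split the error into a Lipschitz part and a uniformly small remainder, and integrate by parts to remove the derivative from the remainder. Scales below $\sqrt h$ cost nothing further, because the dynamics are reversible within each period.

If $\zeta$ is a function on $\R^d$ that satisfies Definition~\ref{def:accuracy}, set $\zeta^{(n)}(a):=\inf_{\bar a}\{\zeta(\bar a)+2^n\omega_n|a-\bar a|\}$. Since $\omega(\min\{\ell,1\})\le\omega_n+2^n\omega_n\ell$ for all $\ell>0$,
\begin{equation}\label{eq:infconv}
\zeta-\omega_n\le\zeta^{(n)}\le\zeta,\qquad|\nabla\zeta^{(n)}|\le2^n\omega_n.
\end{equation}
Write $\rho_q:=e^q\rho$. For bounded Lipschitz $g$, $f\in H^1(\rho)$ and $\phi$ in the domain of $L_q$,
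\begin{equation}\label{eq:ibp}
\int f\,\nabla g\cdot\nabla\phi\,\dd\rho_q=-\int g\,(fL_q\phi+\nabla f\cdot\nabla\phi)\,\dd\rho_q.
\end{equation}

\begin{lemma}[One-period estimate]\label{lem:period}
Let $q$ be regular, and let $\zeta$ satisfy Definition~\ref{def:accuracy} with $\omega_0\le1$. Then $\sR:=\sK_h^{q+\zeta}-\sK^q_h$ is $\sigma$-small with $\sigma_n=C(\omega_n+2^{J-n}\omega_J^2)$.
\end{lemma}

\begin{proof}
After subtracting constants, $|q|\le\Gamma$ and $|\zeta|\le1$. By density, we may take $\phi$ to be a polynomial. Set
\[
w:=e^\zeta,\qquad f_t:=e^{tL_{q+\zeta}}(e^{-q-\zeta}u),\qquad\phi_t:=e^{(h-t)L_q}\phi.
\]
The function $t\mapsto\int wf_t\phi_t\,\dd\rho_q$ equals $\langle\sK^q_hu,\phi\rangle$ at $t=0$ and $\langle\sK^{q+\zeta}_hu,\phi\rangle$ at $t=h$. By the symmetry of $L_{q+\zeta}$, its derivative is $\int f_t\nabla w\cdot\nabla\phi_t\,\dd\rho_q$. Split $w=w^\flat+w^\sharp$ with $w^\flat:=\exp\zeta^{(J)}$. By~\eqref{eq:infconv}, $|w^\sharp|\le C\omega_J$ and $|\nabla w^\flat|\le C2^J\omega_J$. Applying~\eqref{eq:ibp} with $g=w^\sharp$ gives $\langle\sR u,\phi\rangle=I_1-I_2-I_3$, where
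\[
I_1:=\iint f_t\nabla w^\flat\cdot\nabla\phi_t,\qquad I_2:=\iint w^\sharp\nabla f_t\cdot\nabla\phi_t,\qquad I_3:=\iint w^\sharp f_tL_q\phi_t,
\]
and the integrals are taken against $\dd\rho_q\,\dd t$ over $\R^d\times[0,h]$. We estimate these terms with Lemma~\ref{lem:langevin}(i), whose constants do not involve $\nabla\zeta$.

\emph{An operator-norm bound.} Taking $\psi=0$ in that lemma and using $2^J\sqrt h<2$, we obtain $|I_1|+|I_2|\le C\omega_J\|u\|\|\phi\|$. In $I_3$, use $\|L_q\phi_t\|\le C\|\phi\|/h$ on $[0,h/2]$. On $[h/2,h]$, write $L_q\phi_t=-\partial_t\phi_t$, integrate by parts in time, and use $\|\partial_tf_t\|\le C\|u\|/h$. Altogether,
\begin{equation}\label{eq:opnorm}
|\langle\sR u,\phi\rangle|\le C\omega_J\|u\|\|\phi\|.
\end{equation}

\emph{Test functions of low degree.} Let $n\le J$, let $u\in\cV_n$ with $\|u\|\le1$, and let $\phi$ have degree at most $4^n$ with $\|\phi\|_+\le1$. Then $\|\nabla\phi\|\le C$ and $\|L_q\phi\|\le C2^n$, and the same bounds hold for $\phi_t$. Hence $|I_3|\le Ch2^n\omega_J$.

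Set $\psi:=ue^{-q}/w^\flat$ if $n<J$, and $\psi:=0$ if $n=J$. In the first case $\|\nabla u\|\le2^n$, so in both cases
\[
\|f_0-\psi\|+\sqrt h\,\|\nabla\psi\|\le C(\omega_J+2^{n-J}).
\]
By Lemma~\ref{lem:langevin}(i) and $\sqrt h\le h2^J$, both $|I_2|$ and the error made by replacing $f_t$ with $\psi$ in $I_1$ are at most
\[
Ch2^J\omega_J(\omega_J+2^{n-J})\le Ch(2^J\omega_J^2+2^n\omega_n).
\]
What remains of $I_1$ vanishes if $n=J$, and otherwise equals $\iint ue^{-q}\nabla\zeta^{(J)}\cdot\nabla\phi_t$. Write $\zeta^{(J)}=\zeta^{(n)}+g$, where $|g|\le\omega_n$ by~\eqref{eq:infconv}. The gradient bound in~\eqref{eq:infconv} handles $\zeta^{(n)}$, and~\eqref{eq:ibp} handles $g$. Each contributes at most $Ch2^n\omega_n$.

This proves~\eqref{eq:small} for $n<J$. For $n=J$, split $\phi$ into its Hermite components of degree at most $4^J$ and a remainder $\phi'$. The first part has just been treated. Since $\|\phi'\|\le C\sqrt h\,\|\phi\|_+\le Ch2^J\|\phi\|_+$, the bound~\eqref{eq:opnorm} covers the remainder.
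\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $c\le1$, so $\omega_0\le1$. Whenever $E_k\le\bar E$, Lemma~\ref{lem:period} applies at a.e.\ state. Put $\Sigma:=\sum_{j\le J}2^j\omega_j^2\le1$. The sequence of that lemma satisfies $\sigma_n\le C(\omega_n+2^{-n}\Sigma)$, so $\Lambda(\sigma)\le C\Lambda_h(\omega)$. Proposition~\ref{prop:main} gives the result.
\end{proof}

\section{Global Convergence of Discrete-Time WPG with an Inexact Critic}\label{sec:dt}

In the explicit update~\eqref{eq:euler}, the error displaces an action by $\eta\nabla_a\zeta_k$, so the gradient error must be small relative to $1/\eta$. The next theorem shows that it affects only the discretization term.

\begin{theorem}[Convergence of the explicit update]\label{thm:euler}
Let Assumptions~\ref{ass:model} and~\ref{ass:init} hold, and let the errors be $\omega$-accurate with $|\nabla_a\zeta_k|\le G$. For $\eta\in(0,\frac12]$, set
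\[
\Lambda':=\Lambda_\eta(\omega)+\eta\,(G^2+d)\bigl(G^2+d+\log(1/\eta)\bigr).
\]
If $\Lambda'\le c$, then the iterates of~\eqref{eq:euler} are admissible and $E_k\le2e^{-\lambda\eta k}E_0+C\Lambda'$ for all $k\ge0$.
\end{theorem}

In particular, for sufficiently small steps, the upper bound of Corollary~\ref{cor:cases}(ii) holds for~\eqref{eq:euler}, even if the critic changes at every step.

\begin{proof}
Set $h:=-\log(1-\eta)\in[\eta,2\eta]$, $\eta':=\eta/(1-\eta)$ and $\nu:=\sqrt{\eta(G^2+d)}$. Then $\nu$ is small and $\sqrt h\le2\nu$. Fix a state and an iteration with $E_k\le\bar E$, and write $q:=q^{\pi_k}(s,\cdot)$ and $\zeta:=\zeta_k(s,\cdot)$. We show that the update of the density differs from $\sK^q_h$ by a $\sigma$-small operator with $\sigma_n=C(\omega_n+\nu)$. Let $u,\phi\in\cV_n$, with $\phi$ a polynomial and $\|u\|,\|\phi\|_+\le1$.

\emph{Expansion of the update.} By Mehler's formula, $\sS\phi(a)=\E\phi((1-\eta)a+\sqrt{2\eta-\eta^2}\,Z)$, where $Z$ is a standard Gaussian vector. The transition operator $\mathsf T$ of~\eqref{eq:euler} therefore satisfies
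\[
\mathsf T\phi(a)=\E(\sS\phi)(a+y),\qquad y:=\eta'\bigl(\nabla q(a)+\nabla\zeta(a)+Z\bigr).
\]
For $l\ge2$, we have $\E|Z|^l\le(dl)^{l/2}$, so $\E|y|^l\le(C\nu\sqrt{hl})^l$. Measure derivatives in the Hilbert--Schmidt norm. The Hermite expansion and the inequality $x^le^{-2x}\le l^l\min\{x,1\}^2$ give
\[
\|\nabla^l\sS\phi\|^2\le\sum_mm^le^{-2mh}\|\phi_m\|^2\le C(l/h)^lh^24^n.
\]
The Taylor expansion of the polynomial $\sS\phi$ now yields
\begin{equation}\label{eq:taylor}
\bigl\|\mathsf T\phi-\sS\phi-\eta'(\nabla q+\nabla\zeta)\cdot\nabla\sS\phi\bigr\|\le Ch2^n\sum_{l\ge2}\frac{(C\nu l)^l}{l!}\le Ch2^n\nu^2.
\end{equation}
Moreover, $\|\nabla\sS\phi\|\le C$. Each Gaussian transition law has a density in $L^2(\rho)$, so the case $n=J$ extends from polynomials to $L^2(\rho)$. Thus $\mathsf T$ is bounded on $L^2(\rho)$, and its adjoint updates the density.

\emph{The critic term.} If $n=J$, then $\eta'|\langle u,\nabla\zeta\cdot\nabla\sS\phi\rangle|\le ChG\le Ch2^J\nu$. If $n<J$, split $\zeta=\zeta^{(n)}+(\zeta-\zeta^{(n)})$. Then~\eqref{eq:infconv} and~\eqref{eq:ibp}, the latter with $q=0$, bound this term by $Ch2^n\omega_n$.

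\emph{The true drift.} By Duhamel's formula~\eqref{eq:duhamel}, it remains to estimate
\[
\eta'\langle u,\nabla q\cdot\nabla\sS\phi\rangle-\int_0^h\langle\sK^q_tu,\nabla q\cdot\nabla\sS_{h-t}\phi\rangle\,\dd t.
\]
If $n=J$, both terms are at most $Ch\le Ch2^J\nu$ in absolute value. If $n<J$, we have $|\eta'-h|\le Ch^2$ and $\|\nabla(\sS_{h-t}-\sS)\phi\|\le Ch4^n\le C\sqrt h\,2^n$. Lemma~\ref{lem:langevin}(i) with $f=\psi=e^{-q}u$ gives $\|\sK^q_tu-u\|\le C\sqrt h\,2^n$. The difference is again at most $Ch2^n\nu$.

This proves $\sigma$-smallness. Since $h\ge\eta$, we have $\Lambda(\sigma)\le C(\Lambda_h(\omega)+(J+1)\nu^2+4^J\nu^4)\le C\Lambda'$, and Proposition~\ref{prop:main} applies.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. Let $\delta$ be at most a small constant, and suppose that $\limsup_kE_k<\delta^2$ for every $\omega$-accurate sequence of the type described in the theorem. It suffices to show that
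\[
\Sigma_0:=\sum_{j=0}^J\omega_j^2\le C\delta^2,\qquad\Sigma_1:=\sum_{j=0}^J2^j\omega_j^2\le C\delta.
\]
Section~\ref{sec:fourier} derives equations for the Fourier coefficients of the policy. Section~\ref{sec:sweep} bounds $\Sigma_0$ by exciting the scales in turn, and Section~\ref{sec:ratchet} bounds $\Sigma_1$ by driving them simultaneously. Throughout, we fix a state outside the relevant null sets and omit it from the notation. We write $x$ for the first action coordinate.

\subsection{Fourier Coefficients near the Optimal Policy}\label{sec:fourier}

We first use a constant error to show that
\begin{equation}\label{eq:omega0}
\omega_0\le C\delta.
\end{equation}
The error $\zeta_k=b\sin x$ with $b:=\min\{\omega_0,1\}/2$ is $\omega$-accurate. Let $p_\theta\propto e^{\theta\sin x}\pi^\star$. By~(B2) and Lemma~\ref{lem:langevin}(iii), for large $k$,
\[
\KL(\pi_{k+1}\,\|\,p_b)\le e^{-ch}\KL(\pi_k\,\|\,p_b)+Ch\delta^4.
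\]
Thus $\limsup_k\KL(\pi_k\,\|\,p_b)\le C\delta^4$. By~(B1) and Pinsker's inequality, $\|p_b-\pi^\star\|_{L^1}\le C\delta$. On the other hand, $p_\theta\ge c\rho$ for $0\le\theta\le b$, so $\int\sin x\,\dd(p_b-\pi^\star)=\int_0^b\operatorname{Var}_{p_\theta}(\sin x)\,\dd\theta\ge cb$. This proves~\eqref{eq:omega0}.

Now consider any of our error sequences, and let $\mu_t$ be the law of $A_t$. We claim that
\begin{equation}\label{eq:between}
\KL(\mu_t\,\|\,\pi^\star)\le C\delta^2\qquad\text{for all large }t.
\end{equation}
For large $k$, the density $\widehat p_k\propto e^{\widehat Q_k}$ satisfies $|\log(\widehat p_k/\pi^\star)|\le\omega_0+E_k\le C\delta$. If $|\log(p/p')|\le C\delta$ and $\KL(\mu\,\|\,p)\le C\delta^2$, then Pinsker's inequality gives
\[
\KL(\mu\,\|\,p')=\KL(\mu\,\|\,p)+\KL(p\,\|\,p')+\int\log(p/p')\,\dd(\mu-p)\le C\delta^2.
\]
Use this to pass from $\pi^\star$ to $\widehat p_k$ at time $kh$. The divergence to $\widehat p_k$ does not increase during the period, and passing back to $\pi^\star$ gives~\eqref{eq:between}.

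Suppose that $\int e^{\theta F}\dd\rho\le Ce^{C\theta^2}$ for all real $\theta$. Since $\pi^\star\le C\rho$, the function $F$ is sub-Gaussian under $\pi^\star$. The Donsker--Varadhan inequality and~\eqref{eq:between} then give, for large $t$,
\begin{equation}\label{eq:transport}
\Bigl|\int F\,\dd(\mu_t-\pi^\star)\Bigr|\le C\delta.
\end{equation}

We use errors of the form
\[
\zeta_t(x)=\sum_{l=0}^J\bigl(\overline{z_l(t)}\,e^{\ii2^lx}+z_l(t)\,e^{-\ii2^lx}\bigr),
\]
with complex coefficients that are constant on each refresh period. Over a distance $\ell$, the $l$th term varies by at most $4|z_l|\min\{1,2^l\ell\}$. Since $\omega_j\le2\omega_{j+1}$, the errors are $\omega$-accurate if
\begin{equation}\label{eq:budget}
\sum_{l=0}^J|z_l(t)|\min\{1,2^{l-j}\}\le\omega_j/8\qquad\text{for all }j\ge0\text{ and }t\ge0.
\end{equation}
Let $X_t$ be the first coordinate of $A_t$, and set
\[
m_\xi(t):=\E e^{\ii\xi X_t},\qquad m^\star_\xi:=\int e^{\ii\xi x}\dd\pi^\star,\qquad n_\xi:=m_\xi-m_\xi^\star.
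\]
Integration by parts gives $\int e^{\ii\xi x}\partial_xQ^\star\,\dd\pi^\star=-\ii\xi m_\xi^\star$. Since $|\partial_xQ^\star|\le|x|+C$, we obtain $|m^\star_\xi|\le C/|\xi|$, and~\eqref{eq:transport} applies to the real and imaginary parts of $e^{\ii\xi x}\partial_xQ^\star$. For large times, $|n_\xi|\le C\delta$ and $|\partial_x(Q^{\pi_k}-Q^\star)|\le G_p\delta^2$. It\^o's formula therefore gives, uniformly in $\xi$,
\begin{align}
\dot n_\xi&=-\xi^2n_\xi+\xi\sum_l2^l\bigl(z_l\,m_{\xi-2^l}-\overline{z_l}\,m_{\xi+2^l}\bigr)+O(|\xi|\delta),\label{eq:mode}\\
\frac{\dd}{\dd t}\E X_t&=-2\sum_l2^l\operatorname{Im}\bigl(\overline{z_l}\,m_{2^l}\bigr)+O(\delta).\label{eq:mean}
\end{align}
At $\xi=2^j$, the term containing $m_0=1$ contributes the resonant forcing $4^jz_j$. Every other frequency $2^j\pm2^l$ in~\eqref{eq:mode} has absolute value at least $2^{l-1}$. Finally, let $T_l:=4^{J-l}h$. This is a multiple of $h$, and $\vartheta:=4^lT_l\in[1,4)$ does not depend on $l$.

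\subsection{A Frequency Sweep}\label{sec:sweep}

Activate the modes $l=0,1,\dots,J$ one at a time, holding $z_l=\omega_l/8$ for a time $T_l$, and repeat this cycle. Condition~\eqref{eq:budget} holds because $\omega_l\min\{1,2^{l-j}\}\le\omega_j$. Let $t_*$ be the end of a late cycle, and solve~\eqref{eq:mode} for $\xi=2^j$ over that cycle by variation of constants.

Since $4^j\sum_{l>j}T_l\le\vartheta/3$, the resonant forcing contributes at least $c\omega_j$ to $n_{2^j}(t_*)$. The cycle has length at least one, so the initial value and the term $O(2^j\delta)$ contribute $O(2^{-j}\delta)$. While mode $l$ is active, the other terms are at most
\[
C2^{j+l}\omega_l(\delta+2^{-l})\le C2^{j+l}\omega_l\delta+C2^j\delta,
\]
by~\eqref{eq:omega0}. The integral of $e^{-4^j(t_*-t)}$ over that time interval is at most $\min\{T_l,4^{-j}\}$. Hence
\[
c\,\omega_j\le|n_{2^j}(t_*)|+C2^{-j}\delta+C\delta\sum_{l=0}^J2^{-|j-l|}\omega_l.
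\]
Squaring and summing over $j$ gives $\Sigma_0\le C\sum_j|n_{2^j}(t_*)|^2+C\delta^2+C\delta^2\Sigma_0$.

To bound the remaining sum, we use Rudin's inequality for lacunary series~\cite{rudin}. Let $F(x)=\sum_jb_j\cos(2^jx+\varphi_j)$ with $\sum_jb_j^2\le1$. No nontrivial combination of the numbers $2^j$ with coefficients in $\{0,\pm1\}$ vanishes. The inequality $e^{\theta y}\le\cosh\theta+y\sinh\theta$ for $|y|\le1$ therefore shows that the mean of $e^{\theta F}$ over a period is at most $\prod_j\cosh(\theta b_j)\le e^{\theta^2/2}$. The periodization of the one-dimensional Gaussian density is bounded, so~\eqref{eq:transport} applies to $F$. Optimizing over $b_j$ and $\varphi_j$ gives $\sum_j|n_{2^j}(t_*)|^2\le C\delta^2$. As $\delta$ is small, we conclude that $\Sigma_0\le C\delta^2$.

\subsection{A Multiscale Ratchet}\label{sec:ratchet}

\emph{Choice of amplitudes.} Using all scales at once may violate~\eqref{eq:budget}. We select scales by an argument modeled on frequency envelopes~\cite{tao}. Put $w_j:=2^{j/2}\omega_j$, so that $w_l\le2^{|l-j|/2}w_j$ for all $j,l\ge0$. Call $l\le J$ \emph{dominant} if $w_i\le2^{|i-l|/4}w_l$ for all $i\le J$.

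For $j\le J$, a maximizer $l\le J$ of $2^{-|l-j|/4}w_l$ is dominant by the triangle inequality, and it satisfies $w_j\le2^{-|l-j|/4}w_l$. Hence $\Sigma_1\le C\sum_{l\text{ dominant}}w_l^2$. Moreover, for every $j\ge0$,
\[
\sum_{l\text{ dominant}}\omega_l\min\{1,2^{l-j}\}=2^{-j/2}\sum_{l\text{ dominant}}2^{-|l-j|/2}w_l\le C\omega_j.
\]
Indeed, on either side of $j$, let $l_0$ be the nearest dominant index. Its dominance bounds the sum on that side by a geometric series with total at most $C2^{-|l_0-j|/2}w_{l_0}\le Cw_j$.

Set $b_l:=c\omega_l$ for dominant $l$ and $b_l:=0$ otherwise, and rotate each phase by quarter turns:
\[
z_l(t):=b_l\,\ii^{\lfloor t/T_l\rfloor}.
\]
For small $c$, condition~\eqref{eq:budget} holds. Its case $j=0$, the bound~\eqref{eq:omega0} and the preceding estimate on $\Sigma_1$ give
\begin{equation}\label{eq:amplitudes}
\sum_lb_l\le C\delta,\qquad\sum_l2^lb_l^2\ge c\Sigma_1.
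\end{equation}

\emph{Interactions between scales.} Define
\[
N_j:=\sup_{|\xi|\ge2^{j-1}}\limsup_{t\to\infty}|n_\xi(t)|\le2,\qquad U:=\sum_l2^lb_lN_l.
\]
Let $|\xi|\ge2^{j-1}$ in~\eqref{eq:mode}. If $2^l<2|\xi|$, use $|m_{\xi\pm2^l}|\le1$ and $2^l/|\xi|\le2\min\{1,2^{l-j}\}$. Otherwise, $\limsup_t|m_{\xi\pm2^l}|\le N_l+C2^{-l}$. With~\eqref{eq:budget} and~\eqref{eq:amplitudes}, this gives
\[
N_j\le C\omega_j+C2^{-j}(\delta+U).
\]
Multiplying by $2^jb_j$ and summing yields $U\le C\Sigma_1+C\delta(\delta+U)$, so $U\le C(\Sigma_1+\delta)$. Let $y_j$ be the periodic solution of $\dot y_j=4^j(z_j-y_j)$. Bounding the nonresonant terms of~\eqref{eq:mode} at $\xi=2^j$ in the same way, we obtain
\begin{equation}\label{eq:response}
\limsup_{t\to\infty}|n_{2^j}(t)-y_j(t)|\le C2^{-j}(\delta+U)\le C2^{-j}(\delta+\Sigma_1).
\end{equation}

\emph{The mean drift.} The periodic solution satisfies $y_j(t+T_j)=\ii y_j(t)$, so $y_j(0)=b_j(1-e^{-\vartheta})/(\ii-e^{-\vartheta})$. On $[0,T_j]$, we have $\operatorname{Im}y_j(t)=e^{-4^jt}\operatorname{Im}y_j(0)$. The time average of $-\operatorname{Im}(\overline{z_j}y_j)$ is therefore
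\[
b_j^2\,\frac{(1-e^{-\vartheta})^2}{\vartheta(1+e^{-2\vartheta})}\ge cb_j^2.
\]
The time average of $\overline{z_j}\,m^\star_{2^j}$ is zero. By~\eqref{eq:transport}, $\E X_t$ stays bounded, so the left-hand side of~\eqref{eq:mean} also has time average zero. Averaging~\eqref{eq:mean} and using~\eqref{eq:amplitudes} and~\eqref{eq:response} gives
\[
c\Sigma_1\le C\delta+C\delta(\delta+\Sigma_1).
\]
For small $\delta$, this implies $\Sigma_1\le C\delta$. Hence $\Lambda_h(\omega)=\Sigma_0+\Sigma_1^2\le C\delta^2$, which proves Theorem~\ref{thm:lower}.\qed

\section{Concluding Remarks}\label{sec:conclusion}

Although WPG reads only the gradient of its critic, it does not need that gradient to be accurate. Its worst-case loss comes from two effects: ripples that the errors leave in the action density, and the mean drift produced when moving errors act on those ripples. The resulting formula is sharp in the modulus and the refresh period. We have not optimized the constants in the discount factor or the temperature, and we do not claim that the discretization term in Theorem~\ref{thm:euler} is sharp. Critics that are accurate only in mean square are not covered by our analysis.

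\appendix
\section{Langevin and Entropy Estimates}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:langevin}]
\emph{Part (i).} After subtracting a constant from $g$, the norms of $L^2(\rho)$ and $L^2(e^g\rho)$ are equivalent, with constants depending only on $\Gamma$. In the latter norm, the spectral theorem shows that $e^{tL_g}$ does not increase the norm of a function or of its gradient. In the same norm, it also gives
\[
\int_0^\infty\|\nabla e^{tL_g}f\|^2\dd t\le\tfrac12\|f\|^2,\qquad\|e^{tL_g}\psi-\psi\|\le\sqrt t\,\|\nabla\psi\|,\qquad\|L_ge^{tL_g}f\|\le\|f\|/t.
\]
The claims follow by writing $f=(f-\psi)+\psi$.

\emph{Part (ii).} For $u_t:=\sK^q_tu$ and $t>0$,
\begin{equation}\label{eq:l2}
\frac{\dd}{\dd t}\|u_t\|^2=-2\|\nabla u_t\|^2+2\langle u_t\nabla q,\nabla u_t\rangle\le-\|\nabla u_t\|^2+\Gamma^2\|u_t\|^2.
\end{equation}
Thus $\|u_t\|\le C\|u\|$ for $t\le1$. Differentiating $\langle u_t,\sS_{h-t}\phi\rangle$ gives
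\begin{equation}\label{eq:duhamel}
\langle(\sK^q_h-\sS)u,\phi\rangle=\int_0^h\langle u_t,\nabla q\cdot\nabla\sS_{h-t}\phi\rangle\,\dd t.
\end{equation}
Since $\int_0^h\|\nabla\sS_t\phi\|^2\dd t=\frac12\langle(I-\sS^2)\phi,\phi\rangle\le h\|\phi\|_+^2$, the first claim follows. For the second, we use an argument familiar from the R\'enyi analysis of Langevin dynamics~\cite{vw}. The Gaussian log-Sobolev inequality and Jensen's inequality, with $\int u_t\,\dd\rho=1$, give
\[
2\|\nabla u_t\|^2\ge\int u_t^2\log\frac{u_t^2}{\|u_t\|^2}\,\dd\rho\ge\|u_t\|^2\log\|u_t\|^2.
\]
By~\eqref{eq:l2}, the function $y:=\log\|u_t\|^2$ satisfies $\dot y\le-y/2+\Gamma^2$, which integrates to the claim.

\emph{Part (iii).} Let $\mu_t:=(\sK_t^{g'}u)\rho$ and $p'\propto e^{g'}\rho$. Up to a constant, $\KL(\mu_t\,\|\,p)$ equals $\KL(\mu_t\,\|\,p')+\int(g'-g)\,\dd\mu_t$. Differentiate the first term by de Bruijn's identity, and the second by the weak form of the equation, using $g'-g\in H^1(\rho)$. This gives
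\[
\frac{\dd}{\dd t}\KL(\mu_t\,\|\,p)=-\mathcal I(\mu_t\,\|\,p)+\int\nabla(g'-g)\cdot\nabla\log\frac{\mu_t}p\,\dd\mu_t\le-\frac12\mathcal I(\mu_t\,\|\,p)+\frac{b^2}2.
\]
The log-Sobolev inequality and Gr\"onwall's inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Let $\Phi(x):=x\log x-x+1$. We first show that, for every $\theta>0$,
\begin{equation}\label{eq:scalar}
|\Phi(x)-\Phi(y)|\le\theta\Phi(y)+C_\theta(x-y)^2,\qquad x,y\ge0.
\end{equation}
The function $\Psi:=\sqrt\Phi$ is continuous, is Lipschitz on $[b,\infty)$ for every $b>0$, and is at least $\frac12$ on $[0,\frac14]$. Given $\theta'\in(0,1)$, choose $b\le\frac18$ so that $\Psi$ has oscillation at most $\theta'/2$ on $[0,b]$. Then
\[
|\Psi(x)-\Psi(y)|\le\tfrac12\theta'\,\mathbf 1_{\{\min\{x,y\}<b\}}+C_b|x-y|\le\theta'\Psi(y)+(C_b+4)|x-y|,
\]
because $\min\{x,y\}<b$ forces $y\le\frac14$ or $|x-y|\ge\frac18$. Insert this into $|\Phi(x)-\Phi(y)|\le2\Psi(y)|\Psi(x)-\Psi(y)|+|\Psi(x)-\Psi(y)|^2$. For small $\theta'$, Young's inequality gives~\eqref{eq:scalar}.

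Now $\KL(\pi_s\,\|\,\pi_s^\star)=\int\Phi(\pi_s/\pi^\star_s)\,\dd\pi^\star_s$ and $\pi^\star_s\ge c\rho$. By~\eqref{eq:scalar} and~(B1), the divergences of $\pi_s$ and $\tilde\pi_s$ from $\pi_s^\star$ differ by at most $\theta E^{\tilde\pi}+CC_\theta z^2$. Subtracting the identities in~(B1) for the two policies gives
\[
(I-\gamma P^\pi)(V^\pi-V^{\tilde\pi})=\KL(\tilde\pi\,\|\,\pi^\star)-\KL(\pi\,\|\,\pi^\star)+\gamma(P^{\tilde\pi}-P^\pi)W^{\tilde\pi}.
\]
The last term is at most $zE^{\tilde\pi}$ in absolute value. Hence $(1-\gamma)\|V^\pi-V^{\tilde\pi}\|_\infty\le(\theta+z)E^{\tilde\pi}+CC_\theta z^2$, and it remains to take $\theta=c_\kappa=(1-\gamma)\kappa/2$.
\end{proof}

\makeatletter\def\@currentlabel{1}\label{ass:base}\makeatother

\end{document}
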